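# SHARP BOUNDS ON THE NUMBER OF PARETO EXTREME POINTS OF TWO-STAGE STOCHASTIC MULTI-OBJECTIVE LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A two-stage stochastic multi-objective linear program (TSSMOLP) with finitely many scenarios has a piecewise linear Pareto set, which exact methods compute by listing its extreme points. We determine how fast the number of extreme points can grow with the number $n$ of scenarios. We assume $p\ge2$ objectives, a compact first-stage feasible set of dimension $q$, and a second-stage program of fixed size whose feasible sets are nonempty and bounded. If costs and right-hand sides both vary with the scenario, the worst-case order is $n^{p+q-1}$. If only the right-hand sides vary and the scenarios are equally likely, the number is $O(n^{p(p-1)/2}\log n)$ for every choice of right-hand sides. Here the constant depends on the problem, but the exponent does not depend on $q$. For every $p$, some problem attains this order, including the logarithm. Finally, if costs and right-hand sides are sampled from a density satisfying a one-sided log-Lipschitz condition and a moment condition, the expected number is $O(n^{p-1})$, with an explicit constant. This order is exact whenever, in addition, the cost density is positive and continuous and the second stage has more variables than equations.

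**Key words:** stochastic programming; two-stage stochastic linear programming; multi-objective linear programming; sample average approximation; parametric programming; Minkowski sums

## 1 Introduction

In a two-stage stochastic program, a planner commits to a decision, observes the uncertain data, and then takes a corrective action [Birge and Louveaux, 2011]. When outcomes are judged by several linear criteria, such as cost, service, and emissions, the model is a two-stage stochastic multi-objective linear program (TSSMOLP). Its solution is described by a Pareto set of expected outcomes. Gupta and Hunter [2024] formulate TSSMOLPs on a general probability space and prove that this set is cone-convex.

Computation usually starts from a finite list of scenarios, which are either specified or sampled. The Pareto set is then piecewise linear, and exact methods such as that of Benson [1998] list its extreme points. For a fixed number of objectives, this can be done in time polynomial in the input and the output [Bökler and Mutzel, 2015]. Whether exact solution scales to many scenarios is therefore a question about the number of extreme points. Gupta and Hunter [2024, Subsection 5.2.2] identify growth in the number of scenarios as a likely obstacle to applications. The bound they give is exponential in that number, and it concerns one first-stage decision at a time.

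In this article, we find the exact order of growth for the global Pareto set in three settings. The answer depends strongly on which data vary with the scenario.

### 1.1 Motivating example

A manufacturer reserves amounts $x$ of several resources. It then learns the additional amounts $h\geqq0$ that are available from uncertain sources, and it chooses production levels $y'$. With $y''$ denoting unused resources, the second-stage problem is

$$
\text{minimize}\quad \begin{bmatrix}d_1^\intercal y\\ d_2^\intercal y\end{bmatrix}\qquad\text{s.t.}\quad W'y'+y''=h+x,\quad y=(y',y'')\geqq0. \tag{1}
$$

The matrix $W'$ is nonnegative and has no zero column. The two objectives are net cost and emissions.

Suppose there are $n$ scenarios. For fixed $x$, the expected trade-off curve is a Minkowski average of $n$ curves, so it has $O(n)$ breakpoints. Along the global Pareto set, however, $x$ changes with the weight placed on emissions. Each change in $x$ can alter the optimal basis in any scenario, and each such alteration changes the marginal value of $x$. The scenarios can no longer be counted separately.

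Three modeling choices are common. An analyst may write down scenarios in which both $(d_1,d_2)$ and $h$ vary. The analyst may instead treat $(d_1,d_2)$ as known and use $n$ equally weighted observations of $h$. Or all of these data may be sampled from a continuous distribution. For general bi-objective TSSMOLPs with a $q$-dimensional first stage, we show that the first two choices have worst-case orders $n^{q+1}$ and $n\log n$. Under regularity conditions, the third has expected order $n$.

### 1.2 Related literature

Dowson et al. [2022] and Hamel and Löhne [2024] study multi-objective stochastic linear programs with finitely many scenarios. For continuous distributions, exact solution is #P-hard even with one objective and one random parameter [Buchheim, 2026].

Counting extreme points with two objectives is the same as counting the breakpoints of a parametric linear program. That number can be exponential in the dimension [Murty, 1980]. Our lower-bound constructions use a folding idea in the tradition of deformed products [Amenta and Ziegler, 1999] and of long regularization paths [Gärtner et al., 2012].

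For a fixed first-stage decision and $p$ objectives, the bound of Gritzmann and Sturmfels [1993] for Minkowski sums gives $O(n^{p-1})$ extreme points. The closest earlier technique that we know for the global Pareto set is the edge-direction method of Onn and Rothblum [2004]. Suppose the data are rational, the scenarios are equally likely, and only right-hand sides vary. The finiteness theorem of Hemmecke and Schultz [2003] then leaves $O(n^p)$ edge directions in the objective space, which gives $O(n^{p(p-1)})$ extreme points. We show that the correct exponent is half as large, without assuming rational data. One step of our proof is a proximity argument of the kind introduced by Cook et al. [1986] and developed for block structures by Cslovjecsek et al. [2021].

For random data, Portnoy [1991] shows under regularity conditions that the regression quantile process has $O_p(n\log n)$ breakpoints. That process solves a special bi-objective TSSMOLP. Küfer [1998] studies multi-objective linear programs with rotation-invariant data, and Moitra and O'Donnell [2012] study perturbed binary programs. Two-dimensional shadows of perturbed polyhedra are bounded by Spielman and Teng [2004], Kelner and Spielman [2006], Huiberts et al. [2023], Bach and Huiberts [2025], and Bach et al. [2025]. From this last group of papers we borrow two ideas: shifting a log-Lipschitz density to create slack, and balancing edge lengths against angles. Section 5 uses a higher-dimensional form of these ideas. The sharp dependence on $n$ comes from the two-stage structure.

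### 1.3 Contribution and overview of main results

Let $\nu$ be the number of extreme points of the global Pareto set. Throughout, the first-stage feasible set is compact and has dimension $q$, and the second-stage feasible sets are nonempty and bounded (Assumption 1). The following orders hold as $n$ grows with the other dimensions fixed.

| Scenario data | Order | Result |
|---|---|---|
| Arbitrary | $n^{p+q-1}$ in the worst case | Theorem 3.2 |
| Equally likely, only right-hand sides vary | $n^{p(p-1)/2}\log n$ in the worst case | Theorems 4.4 and 4.5 |
| Costs and right-hand sides sampled under Assumptions 3 and 4 | $n^{p-1}$ in expectation | Theorems 5.2 and 5.3 |

The second line is the main result. It covers every sample average approximation of the classical model with random right-hand sides, whatever the distribution and whatever the sample. The upper bound holds for all $q$, with a constant depending on the fixed data. The lower bound is attained with $q=p(p-1)$. In particular, the worst case is $n\log n$ for two objectives and $n^3\log n$ for three. If either the costs or the probabilities are allowed to vary freely, the exponent must grow with $q$ (Theorem 3.2 and Remark 4.6).

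In the third line, the first-stage data are not perturbed, and the matching lower bound holds for every problem that satisfies the assumptions.

Section 2 formulates the problem. Sections 3, 4, and 5 treat the three lines of the table, and Section 6 contains concluding remarks.

### 1.4 Notation and terminology

We write $\geqq$ and $\leqq$ for componentwise inequalities, $\mathbb R^p_{\geqq}$ for the nonnegative orthant, $\mathbf 1$ for a vector of ones, and $(a)_+=\max\{a,0\}$. Norms are Euclidean unless marked otherwise. Sums of sets are Minkowski sums. For a matrix $W$ and a set $\beta$ of columns, $W_\beta$ is the corresponding submatrix.

The simplex of weights is $\Lambda=\{\lambda\in\mathbb R^p_{\geqq}:\mathbf 1^\intercal\lambda=1\}$. Volume on $\Lambda$ is measured in all coordinates but the last, so $\operatorname{vol}\Lambda\le1$. The number of nonempty faces of a polytope $\mathcal X$, including $\mathcal X$ itself, is $f(\mathcal X)$.

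## 2 TSSMOLP problem formulation

A *scenario* is a tuple $u=(D,h,T,W)$ with $D\in\mathbb R^{p\times q_2}$, $h\in\mathbb R^{r_2}$, $T\in\mathbb R^{r_2\times q_1}$, and $W\in\mathbb R^{r_2\times q_2}$. Its second-stage feasible set is

$$
\mathcal Y(x,u)=\{y\in\mathbb R^{q_2}:Wy=h-Tx,\ y\geqq0\},
$$

and $\mathcal V_{\mathrm N}(x,u)$ is the nondominated set of $D\mathcal Y(x,u)$. Given scenarios $u_i=(D_i,h_i,T_i,W_i)$ with probabilities $\alpha_i>0$, $i=1,\dots,n$, the TSSMOLP is

$$
\text{minimize}\quad Cx+\sum_{i=1}^n\alpha_i\mathcal V_{\mathrm N}(x,u_i)\qquad\text{s.t.}\quad x\in\mathcal X=\{x\in\mathbb R^{q_1}:Ax=b,\ x\geqq0\}. \tag{M}
$$

We put $q=\dim\mathcal X$. The following assumption is in force throughout. After redundant rows are deleted, it amounts to Assumptions 1–3 of Gupta and Hunter [2024].

**Assumption 1.** *The set $\mathcal X$ is nonempty and compact. In every scenario, or with probability one if scenarios are sampled, $W$ has full row rank and $\mathcal Y(x,u)$ is nonempty and bounded for all $x\in\mathcal X$.*

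By Gupta and Hunter [2024, Theorem 5.2], the global Pareto set of (M) is the nondominated set of the polytope of *outcomes*

$$
\mathcal P=\Big\{Cx+\sum_{i=1}^n\alpha_iD_iy_i:\ x\in\mathcal X,\ y_i\in\mathcal Y(x,u_i)\Big\}.
$$

**Definition 2.1.** A *Pareto extreme point* is a nondominated vertex of $\mathcal P$ or, equivalently, a vertex of $\mathcal P+\mathbb R^p_{\geqq}$. Their number is $\nu$. A weight $\lambda$ *exposes* $z$ if $z$ is the unique minimizer of $\lambda^\intercal z$ over $\mathcal P$.

We use two elementary facts. First, every Pareto extreme point is exposed by a nonempty open set of positive weights. Second, suppose the weighted-sum problem for a positive weight has a unique optimal solution $(x,y_1,\dots,y_n)$. Then its outcome is a Pareto extreme point, and no other feasible solution has that outcome. Counting such solutions therefore bounds $\nu$ from below.

Our upper bounds count bases. A *block program* has linear objectives, a vector $x$ of $k$ free variables, and blocks of constraints

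$$
T_ix+W_iy_i=h_i,\qquad y_i\geqq0,
$$

where each $W_i$ has full row rank. A *basis* $B=(B_i)$ is a set of $y$-columns which, together with the $x$-columns, forms a nonsingular square submatrix of the constraint matrix. Block $i$ is *full* if $|B_i|=\operatorname{rank}W_i$, and *deficient* otherwise.

For a face $\mathcal F$ of $\mathcal X$, let $(\mathrm B_{\mathcal F})$ be the block program obtained by replacing $x\in\mathcal X$ with $x\in\operatorname{aff}\mathcal F$ in the definition of $\mathcal P$. In affine coordinates it has $k=\dim\mathcal F\le q$ free variables.

**Lemma 2.2.** *The following hold:*

1. *Every basis of a block program satisfies $|B_i|\le\operatorname{rank}W_i$ and $\sum_i(\operatorname{rank}W_i-|B_i|)=k$. Hence at most $k$ blocks are deficient. The value of $x$ in the basic solution is determined by the pairs $(i,B_i)$ of the deficient blocks.*
2. *Every Pareto extreme point $z$ is the outcome of a basic solution of some $(\mathrm B_{\mathcal F})$ with $x\in\mathcal F$ and $y\geqq0$. This solution is optimal in $(\mathrm B_{\mathcal F})$ for every weight at which $z$ is optimal over $\mathcal P$.*

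*Proof.* The columns of $W_i$ in $B_i$ are linearly independent, and counting rows and columns gives the identity. By nonsingularity, $x$ is the only point for which every $h_i-T_ix$ lies in the span of those columns. Full blocks impose no condition, which proves Part 1.

For Part 2, the feasible solutions with outcome $z$ form a face of the feasible polytope. Take a vertex $(x,y)$ of that face, and let $\mathcal F$ contain $x$ in its relative interior. Near $(x,y)$, every feasible point of $(\mathrm B_{\mathcal F})$ has its first-stage part in $\mathcal X$. Thus $(x,y)$ is a vertex for $(\mathrm B_{\mathcal F})$, and so it is a basic solution. For the stated weights it is a local, hence global, minimizer. ☐

## 3 Complexity under arbitrary scenarios

We first build a recourse function whose minimizer records the digits of a number. It supplies the lower bounds in this section and the next.

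### 3.1 A recourse function that computes digits

Fix integers $m,n\ge1$ and slopes $\eta_1,\dots,\eta_m>0$, and put $\delta=1/(8n)$. With the convention $x_{m+1}=0$, define

$$
H_\eta(x)=\sum_{\ell=1}^m\eta_\ell\sum_{\kappa=1}^{2n}\big(x_\ell+(-1)^\kappa x_{\ell+1}-\kappa\delta^\ell\big)_+,\qquad x\in\mathbb R^m. \tag{2}
$$

We call the summands *hinges* and $\ell$ their *level*. Given a *price* $\rho_0>0$, define *digits* and *remainders* by

$$
k_\ell=\lceil\rho_{\ell-1}/\eta_\ell\rceil,\qquad \rho_\ell=\operatorname{dist}(\rho_{\ell-1},2\eta_\ell\mathbb Z),\qquad \ell=1,\dots,m.
$$

Then

$$
\rho_{\ell-1}=2\lfloor k_\ell/2\rfloor\eta_\ell-(-1)^{k_\ell}\rho_\ell,\qquad 0\le\rho_\ell\le\eta_\ell. \tag{3}
$$

The price is *regular* if every ratio $\rho_{\ell-1}/\eta_\ell$ is a noninteger in $(0,2n)$.

**Lemma 3.1.** *If $\rho_0$ is regular, then $H_\eta(x)-\rho_0x_1$ has a unique minimizer. It lies in $(0,1)^m$ and determines the digits $k_1,\dots,k_m$.*

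*Proof.* Define $x^*$ by $x^*_\ell=k_\ell\delta^\ell-(-1)^{k_\ell}x^*_{\ell+1}$ for $\ell=m,\dots,1$. If $0\le x^*_{\ell+1}<\delta^\ell/2$, then $0<x^*_\ell<4n\delta^\ell=\delta^{\ell-1}/2$. By induction these bounds hold for all $\ell$. Consequently, at $x^*$ the argument of hinge $(\ell,\kappa)$ has the sign of $k_\ell-\kappa$. In particular, $x^*$ determines the digits.

Let $v_\ell(x)$ be the argument of hinge $(\ell,k_\ell)$, and put $\theta_\ell=\rho_{\ell-1}/\eta_\ell-(k_\ell-1)\in(0,1)$. Bound each hinge with $\kappa<k_\ell$ from below by its argument, and each hinge with $\kappa>k_\ell$ by zero. For the remaining hinge, use

$$
(v_\ell)_+\ge\theta_\ell v_\ell+\min\{\theta_\ell,1-\theta_\ell\}|v_\ell|.
$$

All these bounds are tight at $x^*$. In the linear terms from level $\ell$, the coefficient of $x_\ell$ is $\eta_\ell(k_\ell-1+\theta_\ell)=\rho_{\ell-1}$. The coefficient of $x_{\ell+1}$ is $-\eta_\ell\theta_\ell$ if $k_\ell$ is odd, and $-\eta_\ell(1-\theta_\ell)$ if $k_\ell$ is even. In both cases it equals $-\rho_\ell$. The linear terms therefore sum to $\rho_0x_1$, and

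$$
H_\eta(x)-\rho_0x_1\ge H_\eta(x^*)-\rho_0x_1^*+\sum_\ell\eta_\ell\min\{\theta_\ell,1-\theta_\ell\}|v_\ell(x)|.
$$

The last sum vanishes only at $x^*$. ☐

To realize (2) as a sum of recourse functions on the unit cube, note that for $|v|\le3$,

$$
(v)_+=\min\{y_1:\ y_1-y_2=v,\ y_1+y_2+y_3=3,\ y\geqq0\}, \tag{4}
$$

and the minimizer is unique. Assign the hinges $\kappa=2i-1$ and $\kappa=2i$ of every level to scenario $i$. Assumption 1 then holds. The matrices $T$ and $W$ have entries in $\{0,\pm1\}$ and depend on neither $i$ nor $n$.

### 3.2 Matching bounds

**Theorem 3.2.** *Under Assumption 1, the following hold:*

1. *For all scenarios and probabilities, $\nu\le f(\mathcal X)\,(1+n2^{q_2})^{p+q-1}$.*
2. *Let $p\ge2$, $q\ge1$, and $q_2=6q+2p$. There are fixed $\mathcal X,C,T,W$ such that, for every $n$, some choice of $n$ equally likely pairs $(D_i,h_i)$ gives $\nu\ge2^qn^{p+q-1}$.*

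*Proof.* By Lemma 2.2, every Pareto extreme point is attained with one of at most $f(\mathcal X)(1+n2^{q_2})^q$ first-stage decisions. Fix one such $x$. Each edge of $\mathcal Y(x,u_i)$ is parallel to a kernel vector $w$ of $W_i$ with minimal support, and there are at most $2^{q_2}$ such directions. The hyperplanes $\lambda^\intercal D_iw=0$, for $D_iw\ne0$, cut $\Lambda$ into at most $(1+n2^{q_2})^{p-1}$ open cells. Within a cell, the optimal face of every $\mathcal Y(x,u_i)$ is constant. Thus each cell exposes at most one Pareto extreme point attained with $x$. This proves Part 1.

For Part 2, let $\mathcal X$ be the cube $[0,1]^q$, written in standard form, and consider weights with $\lambda_1=1$. Use (2) and (4) with $m=q$ and $\eta_\ell=(2n)^{-\ell}$, charging the hinges to objective 1. We also use the gadget

$$
-v(\lambda_j-a)_+=\min\{(a-\lambda_j)y_1:\ y_1+y_2=v,\ y\geqq0\},\qquad v\ge0,
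$$

in which $y_1$ costs $a$ in objective 1 and $-1$ in objective $j$. Give scenario $i$ the $p$ gadgets with values

$$
-x_1(\lambda_2-4i+4)_+,\qquad -(1-x_1)(\lambda_2-4i+2)_+,\qquad -(\lambda_j-i)_+\quad(j=3,\dots,p).
$$

Multiply all second-stage costs by $n$ to cancel the probabilities. Let the only first-stage cost be $x_1/2$ in objective 2.

Choose $i_2,\dots,i_p\in\{1,\dots,n\}$ and $\rho_0\in(0,1)$. Set $\lambda_2=4(i_2-1)+2\rho_0$, and $\lambda_j=i_j-1/2$ for $j\ge3$. The gadgets and the first-stage cost give $x_1$ the coefficient

$$
-2(i_2-1)-2\rho_0+\lambda_2/2=-\rho_0.
$$

Up to a constant, the weighted objective is therefore $H_\eta(x)-\rho_0x_1$.

Every string in $\{1,\dots,2n\}^q$ is the digit string of a regular price in $(0,1)$: start from $\rho_q=\eta_q/2$ and apply (3) backwards. For such a price, Lemma 3.1 shows that the optimal solution is unique. Its first-stage part determines the string. Since $x_1>0$, its gadget variables determine $i_2,\dots,i_p$. Hence $\nu\ge(2n)^qn^{p-1}$. ☐

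## 4 Complexity under fixed costs

The construction in Theorem 3.2 uses costs that change with $n$ and with the scenario. We now exclude this, while leaving the right-hand sides arbitrary.

**Assumption 2.** *The scenarios are equally likely, and every triple $(D_i,T_i,W_i)$ belongs to a fixed finite set $\mathcal T$.*

The classical model is the case in which $\mathcal T$ has one element. In Subsections 4.1 and 4.2, Assumption 2 holds and $n\ge2$. Constants, including those in $O(\cdot)$, may depend on $p,\mathcal X,C,\mathcal T$, but not on $n$ or the $h_i$. The same applies to the phrase "fixed finite list."

### 4.1 Properties of the dual multifunctions

Choose affine coordinates $x\in\mathbb R^q$ on $\operatorname{aff}\mathcal X$, and keep the names $C,T_i,h_i$ for the transformed data. Write the first-stage sign constraints as an additional block, numbered $0$, with $W_0$ the identity and $D_0=0$. After multiplying the objectives by $n$, we have a block program with outcome $nCx+\sum_iD_iy_i$.

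We may assume that every basic solution is nondegenerate. To see this, relax $y_i\geqq0$ to $y_i\geqq-\zeta_i$ for small $\zeta_i\geqq0$. Up to a translation, this replaces $h_i$ with $h_i+W_i\zeta_i$. Since $W_i$ has full row rank, generic $\zeta$ gives nondegeneracy. As $\zeta\to0$, the feasible polytopes converge in the Hausdorff metric. Each Pareto extreme point is exposed by a positive weight, so it is a limit of Pareto extreme points of the relaxed problems. Thus $\nu$ does not decrease when $\zeta$ is small.

Given a weight $\lambda$, add a term $e^\intercal x$ to the weighted objective, where $e\in\mathbb R^q$. The dual of the resulting linear program is

$$
\text{maximize}\ \sum_ih_i^\intercal\pi_i\qquad\text{s.t.}\quad W_i^\intercal\pi_i\leqq D_i^\intercal\lambda\ \text{ for all }i,\qquad\sum_iT_i^\intercal\pi_i=nC^\intercal\lambda+e. \tag{D}
$$

By nondegeneracy, it has a unique optimal solution $\pi(\lambda,e)$.

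**Lemma 4.1.** *There is a constant $c_1$ such that $\sum_i\|\pi_i(\lambda,e')-\pi_i(\lambda,e)\|\le c_1\|e'-e\|$ for all $\lambda,e,e'$.*

*Proof.* Write $\pi=\pi(\lambda,e)$ and $\pi'=\pi(\lambda,e')$. Consider the cone of vectors $w$ for which each component of $W_i^\intercal w$ is zero or has the sign of the corresponding component of $W_i^\intercal(\pi_i'-\pi_i)$. This cone is pointed because $W_i^\intercal$ is injective, and it belongs to a fixed finite list. Express $\pi_i'-\pi_i=\sum_wa_{iw}w$, where $a_{iw}>0$ and the $w$ are unit generators of extreme rays.

Suppose $\sum_{i,w}a'_{iw}T_i^\intercal w=0$ for some nonzero $a'\geqq0$. Scale so that $a'\leqq a$, and put $\sigma_i=\sum_wa'_{iw}w$. Pointedness gives $\sigma\ne0$. Each component of $W_i^\intercal(\pi_i+\sigma_i)$ and of $W_i^\intercal(\pi_i'-\sigma_i)$ lies between the corresponding components of $W_i^\intercal\pi_i$ and $W_i^\intercal\pi_i'$. So $\pi+\sigma$ and $\pi'-\sigma$ are feasible in their respective duals. Uniqueness then makes $\sum_ih_i^\intercal\sigma_i$ both negative and positive, a contradiction.

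Hence the convex hull of the vectors $T_i^\intercal w$ that occur does not contain the origin. These vectors come from a fixed finite list, so the hull has distance at least some constant $c>0$ from the origin. Therefore

$$
\|e'-e\|=\Big\|\sum_{i,w}a_{iw}T_i^\intercal w\Big\|\ge c\sum_{i,w}a_{iw}\ge c\sum_i\|\pi_i'-\pi_i\|.\qquad☐
$$

For a column basis $\beta$ of $W_i$, let $v_{i\beta}(\lambda)$ be the vector $\pi_i$ that makes the dual constraints in $\beta$ tight. This vector and its slacks $D_i^\intercal\lambda-W_i^\intercal v_{i\beta}(\lambda)$ are linear in $\lambda$, and these linear maps form a fixed finite list. Subdivide $\mathbb R^p_{\geqq}$ into a fixed number of $p$-dimensional simplicial cones, on each of which no slack takes both signs.

Each Pareto extreme point is exposed by a weight interior to one of these cones. At the cost of a constant factor, we fix one cone and one ordering $g_1,\dots,g_p$ of its generators. We count only the points exposed by some

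$$
\lambda(t)=t_1g_1+\dots+t_pg_p\qquad\text{with}\quad t_1\ge\dots\ge t_p>0.
$$

For each such point, choose such a $t$ and a basis $B$ that is optimal at $\lambda(t)$, and write $t^B=t$. Let $\mathcal B$ be the set of chosen bases. Different points give different bases, so it suffices to bound $|\mathcal B|$.

Call a column basis $\beta$ of $W_i$ *admissible* if the slacks of $v_{i\beta}$ are nonnegative on the whole cone. By the choice of subdivision, it suffices that they are nonnegative at one interior point. For $B\in\mathcal B$, define

$$
\mathcal K^B_i=\{\pi_i:W_i^\intercal\pi_i\leqq0,\text{ with equality on }B_i\},\qquad
\mathcal Q^B_{ij}=\operatorname{conv}\{v_{i\beta}(g_j):\beta\supseteq B_i\text{ admissible}\}.
$$

For $t\geqq0$, every $\pi_i\in\mathcal K_i^B+\sum_jt_j\mathcal Q^B_{ij}$ satisfies the dual constraints of block $i$ at $\lambda(t)$, with equality on $B_i$. For strictly positive $t$, the converse also holds. Indeed, the vectors with these properties form a pointed polyhedron with recession cone $\mathcal K_i^B$, and each of its vertices is $v_{i\beta}(\lambda(t))$ for an admissible $\beta\supseteq B_i$. Taking $t=t^B$ shows that the polytopes $\mathcal Q^B_{ij}$ are nonempty. In a full block, $\mathcal K_i^B=\{0\}$ and $\mathcal Q_{ij}^B=\{v_{iB_i}(g_j)\}$.

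Now define the multifunction

$$
\mathcal S^B(t)=\mathcal K^B+\sum_{j=1}^pt_j\mathcal S^B_j,\qquad\text{where}\quad\mathcal K^B=\sum_iT_i^\intercal\mathcal K^B_i,\quad\mathcal S^B_j=\sum_iT_i^\intercal\mathcal Q^B_{ij}-nC^\intercal g_j.
$$

Each $e\in\mathcal S^B(t)$ arises from a feasible solution of (D) at $(\lambda(t),e)$ that is complementary to $B$. That solution is therefore $\pi(\lambda(t),e)$, and $B$ is optimal for the corresponding primal. Moreover, for a constant $c_2\ge1$,

$$
0\in\mathcal S^B(t^B),\qquad\text{and}\qquad\|s\|\le c_2n\ \text{ for all }s\in\mathcal S^B_j. \tag{5}
$$

For $0\le r\le p$, call $(\mathcal K^B,\mathcal S_1^B,\dots,\mathcal S_r^B)$ the *$r$-profile* of $B$. There are $O(1)$ different $0$-profiles, because at most $q$ blocks are deficient. Different members of $\mathcal B$ have different $p$-profiles. Otherwise $0\in\mathcal S^{B'}(t^B)$, so $B'$ would be optimal at a weight that exposes the outcome of $B$.

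**Lemma 4.2.** *Let $1\le r\le p$, $e\in\mathbb R^q$, and $\rho>0$. Suppose $t_j\ge1$ for $j\le r$ and $t_j=0$ for $j>r$. Then the bases $B\in\mathcal B$ with $\operatorname{dist}(e,\mathcal S^B(t))\le\rho$ have at most $c(\rho)$ different $r$-profiles, where $c(\rho)$ does not depend on $n$, the $h_i$, $t$, or $e$.*

*Proof.* Fix one such basis $B$, and let $B'$ be another. Choose points of $\mathcal S^B(t)$ and $\mathcal S^{B'}(t)$ within distance $\rho$ of $e$. By Lemma 4.1, the corresponding dual solutions satisfy $\sum_i\|\pi_i-\pi_i'\|\le2c_1\rho$.

Suppose block $i$ is full in both bases and $v_{iB_i}(g_j)\ne v_{iB_i'}(g_j)$ for some $j\le r$. Then some column in $B_i$ has positive slack under $v_{iB_i'}(g_j)$. This slack comes from a fixed finite list, so it is at least a positive constant. By admissibility, the slacks of the same column at the other generators are nonnegative. Since $t_j\ge1$, its slack under $\pi_i'$ is at least that constant, whereas its slack under $\pi_i$ is zero. Thus $\|\pi_i-\pi_i'\|$ is bounded below by a positive constant, and there are $O(\rho)$ such blocks.

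At most $2q$ blocks are deficient in $B$ or $B'$. All remaining blocks contribute the same vectors to $\mathcal S_j^B$ and $\mathcal S_j^{B'}$ for $j\le r$. So the total contribution of the full blocks of $B'$ differs from that of $B$ by a signed sum of $O(1+\rho)$ vectors from a fixed finite list. The deficient blocks of $B'$ contribute at most $q$ cones and, for each $j$, at most $q$ polytopes, again from fixed finite lists. This leaves a bounded number of possibilities. ☐

### 4.2 The upper bound

By (5), changing $t$ by $O(1/n)$ moves $\mathcal S^B(t)$ a bounded distance. Lemma 4.2 therefore suggests rounding $t^B$ to a grid. The difficulty is that the ratios $t_j^B/t^B_{j+1}$ can be arbitrarily large. We handle this by revealing the profile in stages.

Cut the sequence $1,\dots,p$ after every index $j$ with $t^B_{j+1}<t^B_j/n$, and call the pieces *runs*. There are $2^{p-1}$ patterns of runs. We fix one pattern and keep only the bases that have it.

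**Lemma 4.3.** *Let $\{r+1,\dots,r+m\}$ be a run. The bases with a given $r$-profile have*

$$
O\big(n^{m(m-1)/2}\log n\big)\ \text{ if }r=0,\qquad O\big(n^{m(m-1)/2+mr}\big)\ \text{ if }r\ge1
$$

*different $(r+m)$-profiles.*

*Proof.* Let $(\mathcal K,\mathcal S_1,\dots,\mathcal S_r)$ be the given profile. Put

$$
\mathcal G=\mathcal K+\mathcal S_1+\dots+\mathcal S_r,\qquad\mathcal E=\operatorname{span}(\mathcal G-\mathcal G),\qquad\mathcal L=\operatorname{span}(\mathcal K\cup\mathcal S_1\cup\dots\cup\mathcal S_r).
$$

The subspace $\mathcal E\subseteq\mathcal L$ contains $\mathcal K$ and every $\mathcal S_j-\mathcal S_j$. Hence $\mathcal L'=\mathcal L\cap\mathcal E^\perp$ has dimension at most $r$. Fix an orthonormal lattice in $\mathcal L'$ and a point $e_0$ in the relative interior of $\mathcal G$.

*Step 1: labeling the bases.* Let $B$ have the given profile. Rescaling $t=t^B$ preserves (5). Scale it so that $t_{r+1}=2^a$ for an integer $a\ge0$ and $1\le t_{r+m}<2$. By the definition of a run,

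$$
1\le t_{r+j}<2n^{m-j}\quad(1\le j\le m),\qquad t_j<2/n\quad(j>r+m). \tag{6}
$$

For $j$ in the run, round $t_j$ up to a multiple $\tau_j$ of $1/n$. By (5), there are $\mu\in\mathcal L$ and $s_j\in\mathcal S^B_j$ with

$$
0=\mu+\sum_{j>r}t_js_j.
$$

Put $s=\sum_{j=r+1}^{r+m}\tau_js_j$. Then (5) and (6) give

$$
\|\mu\|\le pc_2n2^a,\qquad\|\mu+s\|\le2pc_2. \tag{7}
$$

Write $\mu=\mu_{\mathcal E}+\mu'$ with $\mu_{\mathcal E}\in\mathcal E$ and $\mu'\in\mathcal L'$. Choose a lattice point $\hat\mu$ with $\|\hat\mu-\mu'\|\le p$. The *label* of $B$ is $(a,\tau,\hat\mu)$.

*Step 2: counting the labels.* For a given $a$, (6) leaves at most

$$
\prod_{j=2}^m2n^{m-j+1}=O\big(n^{m(m-1)/2}\big)
$$

choices of $\tau$, and (7) leaves $O((n2^a)^r)$ choices of $\hat\mu$. Also $2^a<2n^{m-1}$. The sum of $(n2^a)^r$ over these values of $a$ is $O(\log n)$ if $r=0$, and $O(n^{mr})$ if $r\ge1$. So the number of labels satisfies the claimed bound.

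*Step 3: each label allows a bounded number of profiles.* There are finitely many bases, so we can choose one $N\ge1$ such that $e_0+\mu_{\mathcal E}/N\in\mathcal G$ for all of them. Define

$$
\tilde t=(\underbrace{N,\dots,N}_{r},\tau_{r+1},\dots,\tau_{r+m},0,\dots,0),\qquad e=Ne_0-\hat\mu.
$$

These depend on $B$ only through its label. Since $N\mathcal G=\mathcal K+\sum_{j\le r}N\mathcal S_j$, we have $Ne_0+\mu_{\mathcal E}+s\in\mathcal S^B(\tilde t)$. By (7), the distance from this point to $e$ is

$$
\|\mu_{\mathcal E}+s+\hat\mu\|\le\|\mu+s\|+\|\hat\mu-\mu'\|\le2pc_2+p.
$$

By Lemma 4.2, applied with $r+m$ in place of $r$, the bases with a given label have $O(1)$ different $(r+m)$-profiles. ☐

**Theorem 4.4.** *Under Assumptions 1 and 2, there is a constant $K=K(p,\mathcal X,C,\mathcal T)$ such that, for all $n\ge2$ and all right-hand sides $h_1,\dots,h_n$,*

$$
\nu\le K\,n^{p(p-1)/2}\log n.
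$$

*Proof.* There are $O(1)$ choices of cone, ordering, pattern of runs, and $0$-profile. For each choice, apply Lemma 4.3 to the runs in order. Only the first run contributes a logarithm. The exponents telescope to $\binom p2$, because

$$
\frac{m(m-1)}2+mr=\binom{r+m}2-\binom r2.
$$

Finally, the $p$-profile determines the basis. ☐

### 4.3 A matching lower bound

With fixed costs, the slopes in (2) cannot be chosen to depend on $n$. Instead, we let the weights themselves serve as slopes. The optimal decision then expands each number $n\lambda_j$ in the "base" $(\lambda_1,\dots,\lambda_p)$.

**Theorem 4.5.** *For every $p\ge2$ there are fixed $\mathcal X,C,D,T,W$, with $q=p(p-1)$, and a constant $c>0$ with the following property. For every sufficiently large $n$, some choice of $n$ equally likely right-hand sides satisfies Assumption 1 and gives*

$$
\nu\ge c\,n^{p(p-1)/2}\log n.
$$

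*Proof.* The first-stage decision consists of vectors $x^{(2)},\dots,x^{(p)}\in[0,1]^p$. Attach to each of them the hinges in (2), with $m=p$, realized through (4). A hinge of level $\ell$ has unit cost in objective $\ell$. The first-stage cost is $-x_1^{(j)}$ in objective $j$, for $j\ge2$. Only the right-hand sides depend on the scenario or on $n$. For a positive weight $\lambda$, the weighted objective multiplied by $n$ is

$$
\sum_{j=2}^p\Big(H_\lambda(x^{(j)})-n\lambda_jx_1^{(j)}\Big).
$$

Let $k_{j\ell}$ and $\rho_{j\ell}$ be the digits and remainders of the price $n\lambda_j$.

Let $n\ge32p$ and $\theta=8p/n$. For each $s\in\{4^{-1},4^{-2},\dots\}$ with $s\ge\theta$, consider the box

$$
\mathcal R_s=\{\lambda:\ \lambda_1=1,\ \ s\theta^{\ell-2}\le\lambda_\ell\le2s\theta^{\ell-2}\text{ for }\ell=2,\dots,p\}.
$$

In these boxes, $n\lambda_j/\lambda_1\le n/2$ for $j\ge2$, and $\lambda_{\ell-1}/\lambda_\ell\le n/(4p)$ for $\ell\ge2$. Since $\rho_{j,\ell-1}\le\lambda_{\ell-1}$, we obtain

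$$
k_{j1}\le n,\qquad k_{j\ell}\le n/(2p)\quad(\ell\ge2). \tag{8}
$$

Iterating (3) gives

$$
n\lambda_j=\sum_{\ell=1}^pm_{j\ell}\lambda_\ell+\epsilon_j\rho_{jp},\qquad|m_{j\ell}|\le k_{j\ell},\qquad0\le\rho_{jp}\le\lambda_p, \tag{9}
$$

where the integers $m_{j\ell}$ and the signs $\epsilon_j$ depend only on the digits.

If some ratio $\rho_{j,\ell-1}/\lambda_\ell$ is an integer, the same iteration expresses $n\lambda_j$ as an integer combination of $\lambda_1,\dots,\lambda_\ell$. By (8), the coefficient of $\lambda_j$ in that combination has absolute value less than $n$. This is a nontrivial linear equation. Hence all the prices are regular for almost every $\lambda$ in the boxes. For those weights, Lemma 3.1 shows that the optimal solution is unique and determines the array $(k_{j\ell})$. It remains to count these arrays.

Suppose $\lambda$ and $\lambda'$, from the same box or different boxes, have the same array. Subtract the two versions of (9), and use (8) and $\lambda_1=\lambda_1'$. This gives

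$$
n\|\lambda-\lambda'\|_\infty\le\frac n2\|\lambda-\lambda'\|_\infty+\max\{\lambda_p,\lambda_p'\},
$$

so

$$
\|\lambda-\lambda'\|_\infty\le\frac2n\max\{\lambda_p,\lambda_p'\}. \tag{10}
$$

Thus one array occupies volume at most $(4s\theta^{p-2}/n)^{p-1}$ in $\mathcal R_s$. The box has volume $s^{p-1}\theta^{(p-1)(p-2)/2}$. It therefore produces at least

$$
(n/4)^{p-1}\theta^{-(p-1)(p-2)/2}=c'n^{p(p-1)/2}
$$

arrays, where $c'>0$ depends only on $p$.

If $\lambda\in\mathcal R_s$ and $\lambda'\in\mathcal R_{s'}$ with $s'<s$, then $\lambda_2-\lambda_2'\ge s/2>4s/n$. By (10), different boxes produce different arrays. There are $\lfloor\log_4(n/(8p))\rfloor$ boxes, which completes the proof. ☐

**Remark 4.6.** Theorem 4.4 fails for arbitrary probabilities, already for $p=2$. Take $m=q$ in (2), and use one scenario for each pair $(\ell,i)$. That scenario carries hinges $2i-1$ and $2i$ of level $\ell$. Its other hinges are switched off by moving their thresholds to $2$. Give it probability proportional to $(2n)^{-\ell}$. Let all hinges have unit cost in objective 1, and let objective 2 be $-x_1$. Objective 1 is then a positive multiple of the function $H_\eta$ in the proof of Theorem 3.2. So $qn$ scenarios that differ only in their right-hand sides give $\nu\ge(2n)^q$.

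## 5 Expected complexity under sampled costs and right-hand sides

Now let $u_1,\dots,u_n$ be independent copies of a random scenario $\xi=(D,h,T,W)$, and let $\alpha_i=1/n$. Assumption 2 is no longer imposed. The first-stage data remain deterministic.

**Assumption 3** (one-sided log-Lipschitz density)**.** *Given $(T,W)$, the pair $(D,h)$ has a density $\varphi$. There are constants $L_h,L_D>0$ such that, for all $s\in\mathbb R^{q_2}_{\geqq}$,*

$$
\varphi(D,h+Ws)\ge e^{-L_h\mathbf 1^\intercal s}\varphi(D,h),\qquad\varphi(D+\mathbf 1s^\intercal,h)\ge e^{-L_D\mathbf 1^\intercal s}\varphi(D,h).
$$

*Moreover, $R=(\mathrm E[Z^{p-1}])^{1/(p-1)}$ is finite, where $Z=\max\{\|Cx+Dy\|_\infty:x\in\mathcal X,\ y\in\mathcal Y(x,\xi)\}$.*

For example, Assumptions 1 and 3 hold in (1) when $\mathcal X$ is nonempty and compact, all random entries are independent, those of $h$ are exponential, and those of $D$ are Laplace or logistic.

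Let $J$ be a set of second-stage columns, possibly from different scenarios, and let $s\in\mathbb R^J_{\geqq}$. The *cost shift* adds $s_j\mathbf 1$ to cost column $j$ for each $j\in J$. The *right-hand-side shift* adds $s_j$ times constraint column $j$ to the right-hand side, for each $j\in J$. By a change of variables, every nonnegative measurable function $F$ of the data satisfies

$$
\mathrm E[F(\text{shifted data})]\le e^{L\mathbf 1^\intercal s}\,\mathrm E[F(\text{data})], \tag{11}
$$

with $L=L_D$ or $L=L_h$, respectively.

Multiply the objectives by $n$, and consider $(\mathrm B_{\mathcal F})$ for a face $\mathcal F$. In this section, a solution of its equations is *feasible* if $y\geqq0$ and $x\in\mathcal F$. A basis is feasible if its basic solution is. For $j\notin B$, let $\bar D_j\in\mathbb R^p$ be the vector of reduced costs, and define

$$
\mathcal N_B=\{\lambda\in\Lambda:\lambda^\intercal\bar D_j\ge0\text{ for all }j\notin B\}.
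$$

The vector $\bar D_j$ is cost column $j$ minus a vector that does not depend on the nonbasic costs. Given the matrices, the right-hand side and the family $(\bar D_j)_{j\notin B}$ therefore have densities. The following statements hold with probability one.

- **(G1)** The right-hand side lies in no proper subspace spanned by constraint columns. In particular, all basic solutions are nondegenerate.
- **(G2)** For every basis $B$, every square submatrix of the matrix with columns $\mathbf 1$ and $\bar D_j$, $j\notin B$, is nonsingular.

It follows that, for fixed $\mathcal F$, the sets $\mathcal N_B$ of different feasible bases overlap only in null sets. Also, by Lemma 2.2 and (G1), each Pareto extreme point $z$ has its own pair $(\mathcal F,B)$, with $B$ feasible, such that

$$
\mathcal N(z):=\{\lambda\in\Lambda:z\text{ is optimal over }\mathcal P\text{ for }\lambda\}\subseteq\mathcal N_B. \tag{12}
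$$

### 5.1 The upper bound

Put $\Gamma=2nq_2\sqrt{(p+q)L_hL_DR}$. Fix $\mathcal F$ and a set $I$ of $d+1$ objectives. In the next definition and lemma, the other objectives are discarded, so that $\Lambda$, $\mathcal P$, $\bar D_j$, and $\mathcal N_B$ refer to those in $I$. Statements (11), (G1), and (G2) remain valid.

A *corner* is a pair $(B,J)$ in which $B$ is a feasible basis, $J$ is a set of $d$ nonbasic columns, and $\bar D_J^\intercal\lambda=0$ for some $\lambda\in\mathcal N_B$. By (G2), this $\lambda$ is unique.

**Lemma 5.1.** *Under Assumptions 1 and 3, the expected number of corners is at most $(d+1)\Gamma^d$.*

*Proof.* If $d=0$, then (G1) and (G2) allow at most one corner. Let $d\ge1$. Let $B$ range over all column sets with the cardinalities in Lemma 2.2, Part 1. Let $\chi_{BJ}$ indicate that $(B,J)$ is a corner. When $B$ is a basis, put $\Delta=|\det(\bar D_J,\mathbf 1)|$; otherwise all terms involving $\Delta$ are read as zero. Neither kind of shift changes $\Delta$.

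*Step 1: volume in weight space.* Define

$$
a_B=\mathrm E\big[\mathbb 1\{B\text{ is a feasible basis}\}\operatorname{vol}\mathcal N_B\big],\qquad\text{so that}\quad\sum_Ba_B\le1.
$$

Let $F_s$ indicate that $B$ is a feasible basis and that $\bar D_J^\intercal\lambda=s$ for some $\lambda\in\mathcal N_B$. The map $\lambda\mapsto\bar D_J^\intercal\lambda$ on $\Lambda$ has Jacobian $\Delta$, so $\int\mathrm E[F_s/\Delta]\,ds=a_B$.

If $(B,J)$ is a corner and $s\geqq0$, then $F_s=1$ after the cost shift. By (11),

$$
e^{-L_D\mathbf 1^\intercal s}\,\mathrm E[\chi_{BJ}/\Delta]\le\mathrm E[F_s/\Delta].
$$

Integrating over $s\geqq0$ gives

$$
\mathrm E[\chi_{BJ}/\Delta]\le L_D^d\,a_B. \tag{13}
$$

*Step 2: volume in outcome space.* Let $S=B\cup J$, and let $\mathcal O_S$ be the set of outcomes of feasible solutions with $y$ supported on $S$. Let $\mathcal A_S$ be the event that, for some $\lambda\in\Lambda$, a dual feasible solution of $(\mathrm B_{\mathcal F})$ has zero slacks on $S$ and positive slacks off $S$. This event does not depend on the right-hand side. By (G2), it occurs whenever $(B,J)$ is a corner. With $\psi(z)=(z_1-z_{d+1},\dots,z_d-z_{d+1})$, define

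$$
a'_S=\mathrm E\big[\mathbb 1\{\mathcal A_S\}\operatorname{vol}\psi(\mathcal O_S)\big].
$$

When $B$ is a basis, the solutions of the equations that are supported on $S$ are parametrized by $y_J=s$. The map from $s$ to the projected outcome has Jacobian $\Delta$. Let $F'_s$ indicate that $B$ is a basis, $\mathcal A_S$ occurs, and this solution is feasible. Then $\int\mathrm E[F_s'\Delta]\,ds\le a'_S$.

If $(B,J)$ is a corner and $s\geqq0$, then $F_s'=1$ after the right-hand-side shift, because $x$ and $y_B$ keep their values. As in Step 1,

$$
\mathrm E[\chi_{BJ}\Delta]\le L_h^d\,a'_S. \tag{14}
$$

Suppose $\mathcal A_S$ and $\mathcal A_{S'}$ occur with $S\ne S'$, and suppose $\psi(z)=\psi(z')$ for some $z\in\mathcal O_S$ and $z'\in\mathcal O_{S'}$. Then $z-z'$ is a multiple of $\mathbf 1$. Each of the two points is optimal for a weight in $\Lambda$, so $z=z'$. By complementary slackness, a feasible solution with this outcome is supported on $S\cap S'$. By (G1), such solutions form a set of dimension less than $d$. So the projected sets overlap only in null sets. They all lie in $\psi(n\mathcal P)$, which is contained in a cube of side $4\sum_iZ_i$, where $Z_i$ is the value of $Z$ in scenario $i$. Minkowski's inequality gives

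$$
\sum_Sa'_S\le(4nR)^d.
$$

*Step 3: the two-stage structure.* By (13), (14), and the Cauchy–Schwarz inequality,

$$
\mathrm E[\chi_{BJ}]\le(L_hL_D)^{d/2}\sqrt{a_B\,a'_{B\cup J}}.
$$

Consider the pairs $(B,J)$ in which exactly $k$ columns of $J$ lie in deficient blocks of $B$. There are at most $q$ deficient blocks, so each $B$ occurs in at most $(qq_2)^k(nq_2)^{d-k}$ such pairs.

The other $d-k$ columns of $J$ lie in blocks where $S$ has more than $r_2$ columns, and there are at most $d$ such blocks. So each $S$ occurs in at most $(nq_2)^k(dq_2)^{d-k}$ such pairs.

For every $k$, the product of these two multiplicities is at most $(nq_2^2(p+q))^d$. A second use of the Cauchy–Schwarz inequality bounds the sum of $\mathrm E[\chi_{BJ}]$ over these pairs by

$$
(L_hL_D)^{d/2}\big(nq_2^2(p+q)\big)^{d/2}(4nR)^{d/2}=\Gamma^d.
$$

Summing over $k=0,\dots,d$ completes the proof. ☐

**Theorem 5.2.** *Under Assumptions 1 and 3,*

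$$
\mathrm E[\nu]\le f(\mathcal X)\Big(1+2nq_2\sqrt{(p+q)L_hL_DR}\Big)^{p-1}.
$$

*Proof.* In (12), the polytope $\mathcal N_B$ has dimension $p-1$, so it has at least $p$ vertices. A vertex with support $I$ is determined by the vanishing of $|I|-1$ reduced costs. It therefore gives a corner for $\mathcal F$ and $I$, and different vertices give different pairs $(I,J)$. By Lemma 5.1,

$$
p\,\mathrm E[\nu]\le f(\mathcal X)\sum_{d=0}^{p-1}\binom p{d+1}(d+1)\Gamma^d=p\,f(\mathcal X)(1+\Gamma)^{p-1}.\qquad☐
$$

### 5.2 A matching lower bound

**Assumption 4.** *We have $q_2>r_2$. Given $(h,T,W)$, the matrix $D$ has a positive continuous density on $\mathbb R^{p\times q_2}$.*

The example following Assumption 3 satisfies this assumption as well.

**Theorem 5.3.** *Under Assumptions 1, 3, and 4, there is a constant $c>0$, depending on the problem and the distribution of $\xi$, such that $\mathrm E[\nu]\ge c\,n^{p-1}$ for all $n$.*

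*Proof.* Since $\nu\ge1$, we may assume $n\ge4q$. Let $\Sigma=\sum_z(\operatorname{vol}\mathcal N(z))^2$, where the sum is over Pareto extreme points. The sets $\mathcal N(z)$ cover $\Lambda$, so

$$
\nu\ge(\operatorname{vol}\Lambda)^2/\Sigma. \tag{15}
$$

Let $\beta$ be a column basis of $W$ and let $j\notin\beta$. Consider the conditional density of column $j$ of $D$, given the rest of $\xi$. Let $\gamma_{\beta j}(\xi)$ be its minimum on the unit ball centered at $D_\beta W_\beta^{-1}W_{\{j\}}$. This quantity is positive with probability one, and it does not depend on column $j$ of $D$.

Choose $\gamma>0$ such that $\min_{\beta,j}\gamma_{\beta j}(\xi)\ge\gamma$ with probability at least $3/4$. Let $\mathcal A$ be the event that at least $n/2$ scenarios satisfy this inequality. Markov's inequality gives $\mathbb P(\mathcal A)\ge1/2$.

Fix $\mathcal F$, $B$, and $\lambda,\lambda'\in\Lambda$. In each full block $i$, select one column $j(i)\notin B_i$. Condition on all data except the selected cost columns. These columns are conditionally independent. Each affects only its own reduced cost, and none affects the feasibility of $B$. Because block $i$ is full, $\bar D_{j(i)}$ is the selected column minus the center of the ball that defines $\gamma_{B_ij(i)}(u_i)$.

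The wedge $\{v:\lambda^\intercal v\ge0>\lambda'^\intercal v\}$ occupies a fraction of the unit ball proportional to the angle between $\lambda$ and $\lambda'$. On $\Lambda$, that angle is at least a constant multiple of $\|\lambda-\lambda'\|$. Hence, if $\gamma_{B_ij(i)}(u_i)\ge\gamma$, the conditional probabilities satisfy

$$
\mathbb P\big(\lambda^\intercal\bar D_{j(i)}\ge0,\ \lambda'^\intercal\bar D_{j(i)}\ge0\big)\le e^{-c'\|\lambda-\lambda'\|}\,\mathbb P\big(\lambda^\intercal\bar D_{j(i)}\ge0\big),
$$

where $c'>0$ depends only on $p$ and $\gamma$. The event that at least $n/2-q$ full blocks have $\gamma_{B_ij(i)}(u_i)\ge\gamma$ is determined by the conditioning. When $B$ is a basis, this event contains $\mathcal A$. Since $n/2-q\ge n/4$,

$$
\mathbb P(\mathcal A,\ B\text{ feasible},\ \lambda,\lambda'\in\mathcal N_B)\le e^{-c'n\|\lambda-\lambda'\|/4}\,\mathbb P(B\text{ feasible},\ \lambda\in\mathcal N_B).
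$$

Integrate over $\lambda'$ and $\lambda$, and sum over $B$ and $\mathcal F$. For each $\mathcal F$, the volumes of the sets $\mathcal N_B$ of feasible bases sum to at most one. With (12), we obtain $\mathrm E[\mathbb 1\{\mathcal A\}\Sigma]=O(n^{-(p-1)})$. Finally, the Cauchy–Schwarz inequality gives

$$
\tfrac14\le\mathbb P(\mathcal A)^2\le\mathrm E[\mathbb 1\{\mathcal A\}\Sigma]\;\mathrm E[1/\Sigma],
$$

and the result follows from (15). ☐

## 6 Concluding remarks

The size of the Pareto set of a TSSMOLP depends on how the scenarios enter the model. With arbitrary costs and right-hand sides, every first-stage dimension can contribute a factor of $n$. With fixed matrices, fixed costs, and equal probabilities, the worst-case order is $n^{p(p-1)/2}\log n$, however large the first stage is. Under Assumptions 3 and 4, the expected order is $n^{p-1}$, the same order as the classical bound for a single first-stage decision.

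These results concern growth in $n$. The constants must in general be exponential in the other dimensions, since the first stage alone can be a hard parametric linear program [Murty, 1980]. We have not determined the smallest $q$ for which the order in Theorem 4.5 is attained. Nor have we determined the expected order when only the right-hand sides are sampled from a smooth density; Theorem 4.4 gives an upper bound in that case.

## References

N. Amenta and G. M. Ziegler. Deformed products and maximal shadows of polytopes. In *Advances in Discrete and Computational Geometry*, volume 223 of *Contemporary Mathematics*, pages 57–90. American Mathematical Society, 1999.

E. Bach, A. E. Black, S. Huiberts, and S. Kafer. Beyond smoothed analysis: Analyzing the simplex method by-the-book. arXiv:2510.21613, 2025.

E. Bach and S. Huiberts. Optimal smoothed analysis of the simplex method. arXiv:2504.04197, 2025.

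H. P. Benson. An outer approximation algorithm for generating all efficient extreme points in the outcome set of a multiple objective linear programming problem. *Journal of Global Optimization*, 13:1–24, 1998.

J. R. Birge and F. Louveaux. *Introduction to Stochastic Programming*. Springer, New York, second edition, 2011.

F. Bökler and P. Mutzel. Output-sensitive algorithms for enumerating the extreme nondominated points of multiobjective combinatorial optimization problems. In *Algorithms – ESA 2015*, pages 288–299. Springer, 2015.

C. Buchheim. On the complexity of two-stage stochastic linear optimization with small second stage. arXiv:2605.25028, 2026.

W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34:251–264, 1986.

J. Cslovjecsek, F. Eisenbrand, C. Hunkenschröder, L. Rohwedder, and R. Weismantel. Block-structured integer and linear programming in strongly polynomial and near linear time. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2021.

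O. Dowson, D. P. Morton, and A. Downward. Bi-objective multistage stochastic linear programming. *Mathematical Programming*, 196:907–933, 2022.

B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3(1):168–195, 2012.

P. Gritzmann and B. Sturmfels. Minkowski addition of polytopes: Computational complexity and applications to Gröbner bases. *SIAM Journal on Discrete Mathematics*, 6(2):246–269, 1993.

A. Gupta and S. R. Hunter. Properties of two-stage stochastic multi-objective linear programs. Preprint, Purdue University, August 2024.

A. H. Hamel and A. Löhne. Multi-objective stochastic linear programming with recourse and flexible decision making. arXiv:2407.04602, 2024.

R. Hemmecke and R. Schultz. Decomposition of test sets in stochastic integer programming. *Mathematical Programming*, 94:323–341, 2003.

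S. Huiberts, Y. T. Lee, and X. Zhang. Upper and lower bounds on the smoothed complexity of the simplex method. In *Proceedings of the ACM Symposium on Theory of Computing*, 2023. arXiv:2211.11860.

J. A. Kelner and D. A. Spielman. A randomized polynomial-time simplex algorithm for linear programming. In *Proceedings of the ACM Symposium on Theory of Computing*, pages 51–60, 2006.

K.-H. Küfer. On the asymptotic average number of efficient vertices in multiple objective linear programming. *Journal of Complexity*, 14(3):333–377, 1998.

A. Moitra and R. O'Donnell. Pareto optimal solutions for smoothed analysts. *SIAM Journal on Computing*, 41(5):1266–1284, 2012.

K. G. Murty. Computational complexity of parametric linear programming. *Mathematical Programming*, 19:213–219, 1980.

S. Onn and U. G. Rothblum. Convex combinatorial optimization. *Discrete & Computational Geometry*, 32:549–566, 2004.

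S. Portnoy. Asymptotic behavior of the number of regression quantile breakpoints. *SIAM Journal on Scientific and Statistical Computing*, 12(4):867–883, 1991.

D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463, 2004.
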